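# Clarke Jacobians of eigenvalue functions are NP-hard to approximate within any factor below four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Lewis gives, in closed form, the Clarke subdifferential of any weighted sum of the ordered eigenvalues of a real symmetric matrix. We determine how much of this calculus survives when several such sums are differentiated together. For three explicit convex sums, at the zero matrix, it is NP-hard to approximate the support function of the Clarke Jacobian in trace-zero directions within any constant factor less than 4. The constant is sharp: the semidefinite program obtained from the scalar formula achieves the factor 4. Exact evaluation is already NP-hard for two sums. For one nonconvex sum, membership in the approximate subdifferential is NP-hard.

**Key words.** eigenvalue optimization – nonsmooth analysis – Clarke Jacobian – plenary hull – hardness of approximation – semidefinite program

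## 1. Introduction

The first-order theory of a single function of eigenvalues is remarkably explicit. Let $S(n)$ be the space of real symmetric $n\times n$ matrices, and let $\lambda(X)$ list the eigenvalues of $X$ in nonincreasing order. Lewis [14] expressed the regular, approximate and Clarke subdifferentials of $f\circ\lambda$ through those of the permutation-invariant function $f$. For instance,

$$\partial^c\lambda_i(0)=\{M\in S(n): M\succeq0,\ \operatorname{tr}M=1\}.\tag{1}$$

His formulae have since been extended to Jordan algebras [15] and to more general spectral decompositions [3], again for scalar functions.

Implicit function theorems and Newton methods for systems of eigenvalue equations require the Clarke Jacobian of several functions at once. One would like a comparable formula for this set, or at least a tractable approximation. For the map $\lambda$ itself, formula (1) suggests the outer estimate

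$$D(n)=\Big\{(M_1,\dots,M_n): M_i\in\partial^c\lambda_i(0),\ \sum_iM_i=I\Big\}.$$

This paper shows that, unless P = NP, no tractable estimate has a better worst-case approximation factor.

Three functions suffice to show this. For $m\le n$, put $t_i=m+1-i$ and define

$$F^{m,n}=\Big(\sum_{i=1}^m\lambda_i,\ \ \sum_{i=1}^mt_i\lambda_i,\ \ \sum_{i=1}^mt_i^2\lambda_i\Big):S(n)\to\mathbf R^3.\tag{2}$$

Each component is convex [14, Lemma 3]. Let $\sigma$ be the support function of the Clarke Jacobian $\partial^cF^{m,n}(0)$. The main result (Theorem 2) says that, for every constant $1<\kappa<4$, it is NP-hard to distinguish

$$\sigma(A_0,A_1,A_2)\ge\kappa\qquad\text{from}\qquad\sigma(A_0,A_1,A_2)\le1,$$

given $m$, $n$ and trace-zero rational matrices $A_j\in S(n)$. The trace condition means that the Jacobian is measured from its centre. For $\kappa>4$, optimizing over $D(n)$ makes the distinction in polynomial time (Corollary 2).

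Evaluating $\sigma$ amounts to maximizing a sum $\sum_iu_i^\top B_iu_i$ over orthonormal systems, a problem studied by Bolla et al. [1]. Gilman, Burer and Balzano [10] analysed its relaxation to $D(n)$ and showed that the relaxation can be inexact. Cory-Wright and Pauphilet [5] obtained a constant approximation factor for positive semidefinite objectives, but such a guarantee says nothing once the traces are subtracted. Kotowski and Oszmaniec [13] used the solution of the Kadison–Singer problem to compare general and projective quantum measurements within a factor of 50. Their setting is complex and allows projections of any rank.

On the side of lower bounds, [20] proves strong NP-hardness for a related trace problem with nonsymmetric data. The closest work is that of Briët, Regev and Saket [2], who proved sharp NP-hardness for the noncommutative Grothendieck problem. Their objectives couple different columns of the matrix variables, which ours cannot do. We know of no earlier constant-factor hardness result for sums of the form $\sum_iu_i^\top B_iu_i$.

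The number 4 comes from the spectrum of a tree. A symmetric contraction supported on a graph with no short cycles, and spread thinly over the edges, has mean squared eigenvalue at most about $1/4$. Section 3 encodes a formula in a subspace, all of whose elements are thinly spread if the formula is far from satisfiable. Section 4 proves the tree estimate for matrix weights, and Sections 5 and 6 combine the two. Section 7 proves the matching upper bound, and Section 8 treats one or two functions.

## 2. The Clarke Jacobian

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is a matrix of operator norm at most one. The vector $\bar x$ is the nonincreasing rearrangement of $x$.

For a Lipschitz map $F:S(n)\to\mathbf R^p$, identify each derivative with the $p$-tuple of gradients of the components. The *Clarke Jacobian* $\partial^cF(X)$ is the convex hull of all limits of derivatives at points tending to $X$ [4]. Call an orthonormal basis $(u_i)$ an *ordered eigenbasis* of $X$ if $Xu_i=\lambda_i(X)u_i$ for all $i$.

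**Proposition 1 (Jacobian formula).** *If $F$ has components $(w^j)^\top\lambda$, where $w^1,\dots,w^p\in\mathbf R^n$, then*

$$\partial^cF(X)=\operatorname{conv}\Big\{\Big(\sum_iw^j_i\,u_iu_i^\top\Big)_{j=1}^p:(u_i)\text{ an ordered eigenbasis of }X\Big\}.$$

*Proof.* Suppose $w^\top\lambda$ is differentiable at $Y$. By [14, Corollary 3], the function $f(x)=w^\top\bar x$ is differentiable at $\lambda(Y)$. Its gradient there is $w$, because $f(x)=w^\top x$ on the solid convex cone of nonincreasing vectors. The regular case of [14, Theorem 6] now shows that the gradient of $w^\top\lambda$ at $Y$ is $\sum_iw_iu_iu_i^\top$, for every ordered eigenbasis of $Y$. As $Y\to X$, cluster points of these bases are ordered eigenbases of $X$. This proves one inclusion.

For the other, differentiate at $X+h\sum_i(n-i)u_iu_i^\top$, which has simple eigenvalues, and let $h\downarrow0$. □

Thus $\partial^c\lambda(X)$ is a product, over the eigenspaces of $X$, of copies of $\partial^c\lambda(0)$ in the corresponding dimensions. We therefore work at $X=0$, where the support function of the Jacobian is

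$$\sigma_F(A)=\max_{(u_i)\text{ orthonormal}}\ \sum_iu_i^\top\Big(\sum_jw_i^jA_j\Big)u_i.\tag{3}$$

Averaging over all orthonormal bases gives the *centre* $E_F$ of $\partial^cF(0)$, a tuple of multiples of $I$. A tuple $A$ of trace-zero matrices is orthogonal to $E_F$, so $\sigma_F(A)\ge0$. For $p=1$, the value (3) is $\bar w^\top\lambda(A)$, by von Neumann's inequality.

The next result says that $D(n)$ records exactly what the scalar formula reveals about the Jacobian. In the terminology of [12], it is the *plenary hull* of $\partial^c\lambda(0)$.

**Proposition 2 (Scalar information).** *A tuple $M$ lies in $D(n)$ if and only if $\sum_iw_iM_i\in\partial^c(w^\top\lambda)(0)$ for all $w\in\mathbf R^n$.*

*Proof.* For the "if" direction, take $w$ to be each coordinate vector and the all-ones vector. Conversely, let $M\in D(n)$ and let $(u_j)$ be an orthonormal eigenbasis of $\sum_iw_iM_i$. The matrix with entries $u_j^\top M_iu_j$ is doubly stochastic. By Birkhoff's theorem, the vector of eigenvalues is a convex combination of permutations of $w$, and Proposition 1 applies. □

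## 3. Subspaces without dominant entries

By a *formula* we mean a conjunction of clauses, each a disjunction of literals on three distinct variables, in which every variable occurs in exactly five clauses. We use Feige's form of the PCP theorem [8, Proposition 2.1.2]: there is a constant $\eta_0>0$ such that it is NP-hard to distinguish satisfiable formulae from those in which every assignment violates at least a fraction $\eta_0$ of the clauses. Call the latter formulae *far from satisfiable*.

Encoding consistency conditions in a subspace follows [11] and [2]. The amplification step below adapts the way Dinur and Steurer [6] tensorize inequalities for nonnegative vectors.

**Proposition 3 (Dominant entries).** *For every $\gamma>0$ there are an integer $L\ge7$ and a polynomial-time algorithm with the following behaviour. Given a formula, it produces a power of two $q\ge L$ and a rational basis of a subspace $V\subset\mathbf R^{q\times L}$, such that:*

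*(i) if the formula is satisfiable, then $V$ contains a zero-one matrix with exactly one 1 in each row;*

*(ii) if the formula is far from satisfiable, then*

$$\sum_a\max_\ell x_{a\ell}^2\le\gamma\|x\|_F^2\quad\text{for all }x\in V.\tag{4}$$

*Proof.* Let the formula have $p$ clauses. Taking disjoint copies, we may assume $p\ge7$. Consider vectors $f\in\mathbf R^{7p}$ indexed by pairs $(c,\alpha)$, where $c$ is a clause and $\alpha$ is one of the seven assignments to its variables that satisfy it. For a variable $v$ of $c$ and a bit $b$, put

$$(\Sigma f)(c)=\sum_\alpha f(c,\alpha),\qquad f_c(v,b)=\sum_{\alpha:\,\alpha(v)=b}f(c,\alpha).$$

Define a seminorm $\nu$ and symmetric matrices $K$, $K'$ by

$$\begin{aligned}
\nu(f)^2&=\frac1{15}\sum_{v,b}\Big(\sum_{c\ni v}f_c(v,b)\Big)^2,\\
f^\top Kf&=\frac16\sum_{v,b}\sum_{c\ni v}f_c(v,b)^2+\frac12\|\Sigma f\|^2,\\
f^\top K'f&=\frac12\nu(f)^2+\frac1{2p}\Big(\sum_c(\Sigma f)(c)\Big)^2.
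\end{aligned}$$

Both matrices have nonnegative entries. The matrix $K$ is block diagonal, with $7\times7$ blocks, unit diagonal and entries at most one. The Cauchy–Schwarz inequality gives $0\preceq K'\preceq K\preceq7I$, and also $\nu(f)\le\|\Sigma|f|\|$, where $|f|$ is the entrywise absolute value.

Let $V_0=\ker(K-K')$. A satisfying assignment selects one $\alpha$ for each clause, and the indicator vector of this selection lies in $V_0$. In the following three steps, assume that the formula is far from satisfiable.

*Step 1.* There is $\eta\in(0,1)$, depending only on $\eta_0$, such that

$$f^\top K'f\le(1-\eta)\|\Sigma f\|^2\quad\text{for all }f\ge0.\tag{5}$$

Write $g=\Sigma f$ and $f(c,\alpha)=g(c)\mu(c,\alpha)$, where each $\mu(c,\cdot)$ is a probability vector. We may assume $\|g\|=1$. For each variable $v$, the two numbers $\sum_{c\ni v}\mu_c(v,b)$ add up to 5. Let $z_v$ be a bit giving the larger one. Then

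$$\nu(\mu)^2\le\frac13\sum_c\sum_{v\in c}\mu_c(v,z_v)\le p\,(1-\eta_0/3),$$

since the inner sum is at most 2 for each clause violated by $z$.

Let $s=p^{-1/2}\sum_cg(c)\in[0,1]$. Splitting $g$ into its mean and a remainder of norm $\sqrt{1-s^2}$ gives

$$\nu(f)\le\phi(s):=\min\Big\{1,\ s\sqrt{1-\eta_0/3}+\sqrt{1-s^2}\Big\}.$$

Hence $f^\top K'f\le(\phi(s)^2+s^2)/2$. This continuous function is less than one throughout $[0,1]$, which proves (5).

*Step 2.* Put $\delta=\eta/144$, and define

$$B=I-\delta(K-K'),\qquad C=I+\delta(K+K'-2I).$$

The symmetric matrix $B$ fixes $V_0$ pointwise, and $|B|\le C$ entrywise. For $f\ge0$, both $\|f\|^2$ and $f^\top Kf$ are at most $\|\Sigma f\|^2$. Since $\|K+K'-2I\|\le12$, inequality (5) gives

$$\|Cf\|^2\le(1-4\delta+144\delta^2)\|f\|^2+2\delta f^\top(K+K')f\le\theta^2\|\Sigma f\|^2,\tag{6}$$

where $\theta^2=1-\eta^2/144$.

*Step 3.* Every nonnegative tensor $f\in(\mathbf R^{7p})^{\otimes k}$ satisfies

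$$\|C^{\otimes k}f\|\le\theta^k\|\Sigma^{\otimes k}f\|.$$

Indeed, we can replace the factors $C$ by $\Sigma$ one at a time. The other factors preserve nonnegativity, so (6) applies to each fibre.

Regard the tensors as matrices whose $p^k$ rows are indexed by tuples of clauses, with $7^k$ entries in each row. Given $x\in V_0^{\otimes k}$, form $f$ by keeping one entry of largest modulus in each row and setting the others to zero. Then $\|\Sigma^{\otimes k}|f|\|=\|f\|_F$, so

$$\|f\|_F^2=\langle f,x\rangle=\langle B^{\otimes k}f,x\rangle\le\|C^{\otimes k}|f|\|_F\,\|x\|_F\le\theta^k\|f\|_F\|x\|_F.$$

This is (4) with the constant $\theta^{2k}$.

Finally, fix $k\ge1$ with $2\theta^{2k}\le\gamma$, and put $L=7^k$. Obtain $V$ from $V_0^{\otimes k}$ by duplicating a fixed set of rows, once each, so that the number of rows is a power of two. This at most doubles the constant in (4). Property (i) follows by taking the tensor power of the indicator vector above. □

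## 4. Contractions on graphs of large girth

The following estimate is in the spirit of the Alon–Boppana bound [17], but it allows arbitrary matrix weights. Its proof uses the classical recursion for resolvents on a tree.

**Lemma 1 (Girth).** *Let $r\ge3$ be an integer. Let $Z$ be a symmetric contraction of order $d$, with blocks $Z_{uv}$ indexed by the vertices of a finite simple graph of girth at least $2r$. If $Z_{uv}=0$ unless $u$ and $v$ are adjacent, then*

$$\Big(1-\frac2r\Big)^2\operatorname{tr}Z^2\le\frac d4+r^2\sum_{u,v}\operatorname{tr}\big((Z_{uv}Z_{vu})^2\big).$$

*Proof.* We may assume the graph is connected. Lift $Z$ to an operator $\tilde Z$ on square-summable vectors over the universal covering tree, and choose a root. For each $j\in\{0,\dots,r-1\}$, delete the edges joining depths $h$ and $h+1$ for all $h\equiv j\pmod r$.

Each remaining component has diameter at most $2r-2$, so it projects isomorphically onto an induced subgraph. The resulting operator is therefore a direct sum of principal submatrices of $Z$, and is a contraction. The average of these $r$ operators is $(1-1/r)\tilde Z$. Hence the lift $\tilde Y$ of $Y=(1-2/r)Z$ satisfies $I-\tilde Y\succeq r^{-1}I$.

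For an ordered pair $(u,v)$ of adjacent vertices, delete one lift of the edge $uv$, and restrict $I-\tilde Y$ to the component containing the endpoint over $u$. Let $G_{uv}$ be the diagonal block, at that endpoint, of the inverse of this restriction. It does not depend on the chosen lift, and $0\prec G_{uv}\preceq rI$. Put

$$B_{uv}=Y_{uv}G_{vu}Y_{vu},\qquad B_u=\sum_{v\sim u}B_{uv}.$$

Taking a Schur complement gives $G_{uv}^{-1}=I-B_u+B_{uv}$.

The matrices $G_{uv}^{-1/2}Y_{uv}G_{vu}^{1/2}$ and $G_{uv}^{1/2}Y_{uv}G_{vu}^{-1/2}$ have inner product $\|Y_{uv}\|_F^2$. Consequently

$$2\|Y_{uv}\|_F^2\le\operatorname{tr}(G_{uv}^{-1}B_{uv})+\operatorname{tr}(G_{vu}^{-1}B_{vu}).$$

Summing over the edges yields

$$\operatorname{tr}Y^2\le\sum_u\operatorname{tr}(B_u-B_u^2)+\sum_u\sum_{v\sim u}\operatorname{tr}B_{uv}^2.$$

The result follows, since $B_u-B_u^2\preceq I/4$ and $0\preceq B_{uv}\preceq rZ_{uv}Z_{vu}$. □

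## 5. Orthonormal transversals

To apply the Girth Lemma, we need blocks whose fourth moments are controlled by their row and column norms. We obtain them from a Hadamard matrix.

Let $\mathbf F$ be the field with $q$ elements, where $q$ is a power of two. Let $\psi_k$, for $1\le k\le q^2$, be the additive characters of $\mathbf F^2$. They take values $\pm1$, and the matrix with entries $H_{\omega k}=\psi_k(\omega)/q$ is orthogonal. The sets

$$\Omega_a=\{(y,y^3+ay):y\ne0\}\cup\{(0,a)\},\qquad a\in\mathbf F,$$

partition $\mathbf F^2$. Each contains exactly one point with any given first coordinate. Write $a(\omega)=a$ when $\omega\in\Omega_a$.

**Lemma 2 (Fourth moment).** *Let $T$ have entries $T_{\omega k}=H_{\omega k}\,\xi_{a(\omega),k}$, for arbitrary reals $\xi_{ak}$. If $\rho_\omega$ and $c_k$ are the squared norms of its rows and columns, then*

$$\operatorname{tr}\big((TT^\top)^2\big)\le\sum_\omega\rho_\omega^2+4\sum_kc_k^2.$$

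*Proof.* Fix $a,b\in\mathbf F$. We claim that a nonzero $z\in\mathbf F^2$ has at most four representations $z=\omega+\omega'$ with $\omega\in\Omega_a$ and $\omega'\in\Omega_b$. A representation is determined by the first coordinate $y$ of $\omega$. Unless $y\in\{0,z_1\}$, we have

$$z_1y^2+(z_1^2+a+b)y+z_1^3+bz_1+z_2=0.$$

This polynomial in $y$ is nonzero, so the claim follows.

For $\omega\in\Omega_a$ and $\omega'\in\Omega_b$,

$$(TT^\top)_{\omega\omega'}=q^{-2}\sum_k\psi_k(\omega+\omega')\,\xi_{ak}\xi_{bk}.$$

By the claim and Parseval's identity, the squares of the off-diagonal entries of $TT^\top$ sum to at most

$$4q^{-2}\sum_{a,b,k}\xi_{ak}^2\xi_{bk}^2=4\sum_kc_k^2.$$

The diagonal entries are the numbers $\rho_\omega$. □

**Theorem 1 (Transversals).** *For every $\epsilon>0$ there is a polynomial-time algorithm that converts a formula into integers $d\ge m\ge1$ and rational $d\times d$ matrices $Q_1,\dots,Q_m$. These matrices have polynomially bounded norms and satisfy $Q_iQ_j=\delta_{ij}Q_i$. Their ranges $V_i$ have the following properties.*

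*(i) If the formula is satisfiable, there are orthonormal vectors $u_i\in V_i$.*

*(ii) If the formula is far from satisfiable, every contraction with columns $v_i\in V_i$ satisfies*

$$\sum_i\|v_i\|^2\le\Big(\frac14+\epsilon\Big)m.$$

*Proof.* Let $r\ge3$ be an integer, to be chosen in terms of $\epsilon$. Apply Proposition 3 with $\gamma=r^{-5}$ to obtain $L$, $q$ and $V$. Index the rows of elements of $V$ by $\mathbf F$, and choose distinct additive characters $\chi_1,\dots,\chi_L$ of $\mathbf F$.

Fix an $L$-regular bipartite graph of girth at least $2r$, with sides $\mathcal L$ and $\mathcal R$. One exists by [7], after passing to a bipartite double cover. Split its edges into $L$ perfect matchings, and let $g^\ell$ be the partner of $g\in\mathcal L$ in matching $\ell$. This graph depends only on $\epsilon$.

*The construction.* The indices $i$ are the $m=|\mathcal L|q^2$ pairs $(g,k)$. For $i=(g,k)$ and $x\in V$, define $R_ix\in\mathbf R^{\mathcal R\times\mathbf F^2}$ and $S_ix\in\mathbf R^{\mathcal L\times\mathbf F^2}$ by

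$$(R_ix)(g^\ell,\omega)=H_{\omega k}\,x_{a(\omega)\ell},\qquad (S_ix)(g,\omega)=H_{\omega k}\sum_\ell\chi_\ell(\omega_1)\,x_{a(\omega)\ell},$$

with all other entries zero. By orthogonality of the characters $\chi_\ell$, the part of $S_ix$ on $\{g\}\times\Omega_a$ has squared norm $q^{-1}\sum_\ell x_{a\ell}^2$. Thus

$$\|R_ix\|^2=\|S_ix\|^2=q^{-1}\|x\|_F^2.$$

Let $P_i$ place $x$ in the $i$th of $m$ copies of $\mathbf R^{q\times L}$, and set

$$\Phi_ix=\Big(R_ix,\ \frac1rS_ix,\ \frac1{rq}P_ix\Big),\qquad V_i=\Phi_iV.$$

The first component carries almost all of the norm. The second will prevent many columns from concentrating on one set $\Omega_a$. The third makes the subspaces independent.

Let $\Pi$ be the orthogonal projection onto $V$. For a vector $y$ in the ambient space, let $y^{(i)}$ be the $i$th block of its third component, and put $Q_iy=rq\,\Phi_i\Pi y^{(i)}$. These matrices are rational and computable in polynomial time. They have ranges $V_i$ and norms at most $2rq$, and they satisfy $Q_iQ_j=\delta_{ij}Q_i$.

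*Proof of (i).* Take $x$ as in Proposition 3(i). For each $\omega$, exactly one $\ell$ contributes to the definitions above. Since $g\mapsto g^\ell$ is injective and $H$ is orthogonal, the vectors $R_ix$ are orthonormal. So are the vectors $S_ix$, since $\chi_\ell^2=1$. Hence the vectors $\Phi_ix$ are nonzero and mutually orthogonal.

*Proof of (ii).* Write $v_i=\Phi_ix^i$. Every submatrix of the matrix with columns $v_i$ is a contraction. In particular, so is the $m\times m$ matrix $T$ with columns $R_ix^i$, and hence $\|x^i\|_F^2\le q$.

Fix $g$. The block $T_{g\ell}$ of $T$ on the edge from $g$ to $g^\ell$ has the form required by Lemma 2. Its squared column norms, and its squared row norms on $\Omega_a$, are

$$c_{k\ell}=q^{-1}\sum_a\big(x^{(g,k)}_{a\ell}\big)^2,\qquad\rho_{a\ell}=q^{-2}\sum_k\big(x^{(g,k)}_{a\ell}\big)^2.$$

We have $\sum_\ell c_{k\ell}\le1$, and (4) gives $c_{k\ell}\le\gamma$. Therefore

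$$\sum_{k,\ell}c_{k\ell}^2\le\gamma q^2.$$

Next consider the $q$ rows of the second component indexed by $\{g\}\times\Omega_a$. They form a contraction of squared Frobenius norm $r^{-2}q\sum_\ell\rho_{a\ell}$, so $\sum_\ell\rho_{a\ell}\le r^2$. Inequality (4) also gives $\sum_a\max_\ell\rho_{a\ell}\le\gamma q$. Therefore

$$q\sum_{a,\ell}\rho_{a\ell}^2\le r^2\gamma q^2.$$

Applying the Fourth Moment Lemma and summing over $g$, we obtain

$$\sum_{g,\ell}\operatorname{tr}\big((T_{g\ell}T_{g\ell}^\top)^2\big)\le(r^2+4)\gamma m.$$

The Girth Lemma, applied to the matrix $\begin{pmatrix}0&T^\top\\T&0\end{pmatrix}$ of order $2m$, now gives

$$\sum_i\|v_i\|^2\le\Big(1+\frac2{r^2}\Big)\|T\|_F^2\le\frac{1+2/r^2}{(1-2/r)^2}\Big(\frac14+\frac{r^2+4}{r^3}\Big)m.$$

For large $r$, this is at most $(1/4+\epsilon)m$. □

## 6. The main result

It remains to encode all the subspaces $V_i$ in just three matrices. We do so by making them eigenspaces of one nonsymmetric matrix.

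**Theorem 2 (Inapproximability).** *Fix $1<\kappa<4$. Given $m\le n$ and a triple $A$ of trace-zero rational matrices in $S(n)$, let $F=F^{m,n}$ be the map (2). It is NP-hard to distinguish $\sigma_F(A)\ge\kappa$ from $\sigma_F(A)\le1$.*

*Proof.* Fix a rational $\epsilon\in(0,1/2)$, put $\beta=1/4+\epsilon$, and apply the Transversals Theorem. Define

$$N=\sum_{i=1}^mt_iQ_i,\qquad Q_0=I-\sum_{i=1}^mQ_i,\qquad t_0=0.$$

Take a polynomially bounded integer $b\ge\sum_{j=0}^m\|Q_j\|$. The identity

$$I-Q_i=\sum_{j\ne i}(t_j-t_i)^{-1}Q_j\,(N-t_iI)$$

shows that

$$\operatorname{dist}(y,V_i)\le b\,\|(N-t_iI)y\|\quad\text{for all }y\in\mathbf R^d.\tag{7}$$

Put $\Lambda=1+m(1+1/\epsilon)$, and define symmetric matrices $C_j$ by

$$C(t)=C_0+tC_1+t^2C_2=I-\Lambda b^2(N-tI)^\top(N-tI).$$

Choose a polynomially bounded $n\ge d$ with $|\operatorname{tr}C(t_i)|\le\epsilon n$ for $1\le i\le m$. Set

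$$A_j=\begin{pmatrix}C_j&0\\0&0\end{pmatrix}-\frac{\operatorname{tr}C_j}{n}I_n.$$

These matrices have trace zero. By (3), the number $\sigma_F(A)$ differs by at most $\epsilon m$ from

$$s=\max\sum_{i=1}^my_i^\top C(t_i)y_i.$$

Here $(u_i)$ ranges over orthonormal systems in $\mathbf R^n$, and $y_i$ consists of the first $d$ coordinates of $u_i$.

If the formula is satisfiable, an orthonormal transversal gives $s\ge m$.

Suppose the formula is far from satisfiable. Write $y_i=v_i+z_i$, with $v_i\in V_i$ and $z_i\perp V_i$, and put $\zeta=(\sum_i\|z_i\|^2)^{1/2}$. The matrix with columns $y_i$ is a contraction, so the matrix with columns $v_i$ has norm at most $1+\zeta$. Theorem 1(ii) and inequality (7) give

$$\sum_iy_i^\top C(t_i)y_i\le(1+\zeta)^2\beta m-(\Lambda-1)\zeta^2\le(1+\epsilon)\beta m,$$

where the last step uses $2\zeta\le\epsilon+\zeta^2/\epsilon$ and $\beta\le1$.

Thus $\sigma_F(A)\ge(1-\epsilon)m$ in the first case, and $\sigma_F(A)\le((1+\epsilon)\beta+\epsilon)m$ in the second. The ratio of these bounds tends to 4 as $\epsilon\downarrow0$. Choose $\epsilon$ so that it exceeds $\kappa$, and divide $A$ by the second bound. □

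**Corollary 1 (No better formula).** *Fix $1\le\kappa<4$. Suppose that each map $F=F^{m,n}$ is assigned a set $\mathcal K_F$ with*

$$\partial^cF(0)\subset\mathcal K_F\subset E_F+\kappa\big(\partial^cF(0)-E_F\big).$$

*Then it is NP-hard to compute the support functions of the sets $\mathcal K_F$ within additive error one. The same holds for the maps $F=\lambda$ on the spaces $S(n)$.*

*Proof.* In trace-zero directions, the support function of $\mathcal K_F$ lies between $\sigma_F$ and $\kappa\sigma_F$. Apply Theorem 2 with some $\kappa'\in(\kappa,4)$, and multiply $A$ by an integer greater than $2/(\kappa'-\kappa)$. For $F=\lambda$, use the direction whose $i$th component is $A_0+t_iA_1+t_i^2A_2$ for $i\le m$, and zero otherwise. □

## 7. Sharpness of the constant

We now show that $D(n)$ achieves the factor 4. As in [13], the main tool is the work of Marcus, Spielman and Srivastava [16]. Their mixed characteristic polynomial is

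$$\mu[M](z)=\prod_{i=1}^n(1-\partial_{z_i})\det\Big(zI+\sum_iz_iM_i\Big)\Big|_{z_1=\dots=z_n=0}.$$

It is monic of degree $n$ and affine in each $M_i$. We need three facts about it.

- If every $M_i$ is positive semidefinite, all its roots are real [16, Corollary 4.4].
- If $M_i=x_ix_i^\top$ for all $i$, it is the characteristic polynomial of $\sum_ix_ix_i^\top$ [16, Theorem 4.1].
- If $M\in D(n)$, all its roots are at most 4 [16, Theorem 5.1].

**Lemma 3 (Rank-one decomposition).** *For $z>4$, every $M\in D(n)$ is a convex combination of tuples $(x_ix_i^\top)_i$ with $\|x_i\|=1$ and $\sum_ix_ix_i^\top\preceq zI$.*

*Proof.* Call a tuple of trace-one positive semidefinite matrices *good* if all roots of its polynomial are less than $z$. The tuple $M$ is good.

Given a good tuple, vary its $i$th member over the trace-one positive semidefinite matrices that leave the value of the polynomial at $z$ unchanged. These matrices form a compact convex set. On this set the roots are real, vary continuously and never equal $z$, so all the resulting tuples are good.

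The set is cut from the semidefinite cone by two affine equations. Its extreme points therefore have rank one [18], since a matrix of higher rank lies in the relative interior of a face of dimension at least three. Decompose the $i$th member into extreme points, successively for $i=1,\dots,n$. □

The next lemma passes from contractions to orthogonal matrices. Its second term is modelled on the Hauser–Feshbach formula of scattering theory.

**Lemma 4 (Completion).** *Let $T$ be an $n\times n$ contraction with columns $v_i$, and suppose $\rho=n-\|T\|_F^2$ is positive. Every $A\in S(n)^n$ satisfies*

$$\sum_iv_i^\top A_iv_i+\frac1\rho\sum_i\big(1-\|v_i\|^2\big)\operatorname{tr}\big(A_i(I-TT^\top)\big)\le\sigma_\lambda(A).$$

*Proof.* Call the left side $\Psi(T)$. Its second term is $O(\rho)$, so $\Psi$ extends continuously to the orthogonal matrices, where it is at most $\sigma_\lambda(A)$. It suffices to show that, for each $\epsilon>0$, a contraction $T$ maximizing $\Psi(T)+\epsilon\|T\|_F^2$ is orthogonal. Suppose instead that $\rho>0$ at such a maximizer.

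By diagonalizing each $A_i$, we can write $\Psi$ as a linear combination of functions

$$\psi(T)=(s^\top Te)^2+\frac{\alpha\beta}{\rho},\qquad\alpha=\|s\|^2-\|T^\top s\|^2,\quad\beta=\|e\|^2-\|Te\|^2,$$

for fixed vectors $s$ and $e$. Let $\alpha_0$ and $\beta_0$ be the values of $\alpha/\rho$ and $\beta/\rho$ at the maximizer. We have the identity

$$\frac{\alpha\beta}\rho=\frac{(\alpha-\alpha_0\rho)(\beta-\beta_0\rho)}\rho+\beta_0\alpha+\alpha_0\beta-\alpha_0\beta_0\rho.$$

It shows that the coefficient of $h^2$ in $\psi(T+h\Delta)$ is

$$\begin{aligned}
\psi_2(\Delta)={}&(s^\top\Delta e)^2-\beta_0\|\Delta^\top s\|^2-\alpha_0\|\Delta e\|^2+\alpha_0\beta_0\|\Delta\|_F^2\\
&+\frac4\rho\big(s^\top T\Delta^\top s-\alpha_0\langle T,\Delta\rangle\big)\big(e^\top T^\top\Delta e-\beta_0\langle T,\Delta\rangle\big).
\end{aligned}$$

Take a singular value decomposition $T=\sum_ad_ap_aq_a^\top$, and set

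$$E_{ab}=p_aq_b^\top,\quad s_a=s^\top p_a,\quad e_a=e^\top q_a,\quad\xi_a=s_a^2-\alpha_0,\quad\eta_a=e_a^2-\beta_0.$$

Substitution gives, for $a\ne b$,

$$\begin{aligned}
\psi_2(E_{aa})&=(1+4d_a^2/\rho)\,\xi_a\eta_a,\\
\psi_2(E_{ab}\pm E_{ba})&=\xi_a\eta_b+\xi_b\eta_a\pm c^\pm_{ab}\,s_as_be_ae_b,
\end{aligned}$$

where $c^\pm_{ab}=2+4(d_a\pm d_b)^2/\rho>0$. With $\tau_a=1-d_a^2$, the combination

$$\sum_a\frac{\tau_a^2\,\psi_2(E_{aa})}{1+4d_a^2/\rho}+\sum_{a<b}\tau_a\tau_b\,\frac{c^-_{ab}\psi_2(E_{ab}+E_{ba})+c^+_{ab}\psi_2(E_{ab}-E_{ba})}{c^+_{ab}+c^-_{ab}}\tag{8}$$

therefore equals $(\sum_a\tau_a\xi_a)(\sum_a\tau_a\eta_a)$. This is zero, because $\sum_a\tau_a\xi_a=\alpha-\alpha_0\rho=0$.

The weights in (8) do not depend on $s$ or $e$. Hence the same combination of the second-order coefficients $\Psi_2$ of $\Psi$ vanishes. However, each direction $\Delta$ with positive weight involves only singular values less than one, so $T+h\Delta$ is a contraction for small $|h|$. Maximality gives $\Psi_2(\Delta)\le-\epsilon\|\Delta\|_F^2<0$. Some weight is positive since $\rho>0$, and we have a contradiction. □

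**Theorem 3 (Factor four).** *For every $n$, we have $\frac14D(n)+\frac34E_\lambda\subset\partial^c\lambda(0)\subset D(n)$.*

*Proof.* The second inclusion follows from Proposition 1. For the first, take $M\in D(n)$, $A\in S(n)^n$ and $z>4$. For each tuple supplied by Lemma 3, apply the Completion Lemma to the columns $v_i=z^{-1/2}x_i$. Since $1-\|v_i\|^2=\rho/n$, we get

$$\frac1z\sum_ix_i^\top A_ix_i+\frac1n\sum_i\operatorname{tr}\Big(A_i\Big(I-\frac1z\sum_jx_jx_j^\top\Big)\Big)\le\sigma_\lambda(A).$$

Here $E_\lambda=(I/n,\dots,I/n)$, so averaging over the decomposition gives

$$\big\langle A,\ z^{-1}M+(1-z^{-1})E_\lambda\big\rangle\le\sigma_\lambda(A).$$

Let $z\downarrow4$. Since $A$ is arbitrary, the inclusion follows by separation. □

**Corollary 2 (The threshold).** *For fixed $\kappa>4$, the distinction in Theorem 2 can be made in polynomial time. This remains true for any map $F$ whose components are rational weighted sums of the eigenvalues.*

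*Proof.* The matrices $B_i=\sum_jw_i^jA_j$ have trace zero, and $\sigma_F(A)=\sigma_\lambda(B)$. By Theorem 3, the maximum of $\langle B,M\rangle$ over $D(n)$ lies between $\sigma_F(A)$ and $4\sigma_F(A)$. This semidefinite program has a bounded feasible set and the explicit strictly feasible point $E_\lambda$. Its value can therefore be computed within $(\kappa-4)/3$ in polynomial time. □

## 8. One or two eigenvalue functions

The proof of Theorem 2 uses three functions in order to obtain the full gap. Exact computation is already hard for two.

**Proposition 4 (Two functions).** *Let $F$ consist of the first two components of $F^{m,n}$. Given $m$, $n$, a rational pair $A$ and an integer $s$, it is NP-hard to decide whether $\sigma_F(A)\ge s$.*

*Proof.* Use the matrix $N$ from the proof of Theorem 2, with $n=d$ and $A=(-N^\top N,\ N+N^\top)$. By (3),

$$\sigma_F(A)=\sum_{i=1}^mt_i^2-\min_{(u_i)\text{ orthonormal}}\ \sum_{i=1}^m\|(N-t_iI)u_i\|^2.$$

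The minimum is zero exactly when the subspaces $V_i$ have an orthonormal transversal. The Transversals Theorem completes the proof. □

We do not know the best approximation factor for two functions.

A natural substitute for the Clarke Jacobian is the coderivative $w\mapsto\partial(w^\top\lambda)(X)$, where $\partial$ is the approximate (limiting) subdifferential. This is the object appearing in the standard chain rule, and Lewis [14, §1] doubted that computing it would be any easier than his original problem. Subgradient testing is known to be hard for general piecewise affine functions [19]. Our last result shows that it is hard for these particular eigenvalue functions too.

**Proposition 5 (One function).** *Given integer vectors $w$ and $y$, it is strongly NP-hard to decide whether $\operatorname{Diag}y\in\partial(w^\top\lambda)(0)$.*

*Proof.* We reduce from the strongly NP-complete problem 3-PARTITION [9]. Given positive integers $y_1,\dots,y_{3k}$ with sum $kb$, it asks whether they split into triples of sum $b$. Put

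$$w=(b,0,0,\ b,0,0,\ \dots,\ b,0,0),\qquad f(x)=w^\top\bar x.$$

By [14, Corollary 1], the stated membership is equivalent to $y\in\partial f(0)$. The regular subdifferential $\hat\partial f(x)$ is closed, and depends only on the ordering of the coordinates of $x$, including ties. There are finitely many orderings, each occurring arbitrarily near zero. Hence $\partial f(0)=\bigcup_x\hat\partial f(x)$.

Suppose a splitting exists. Choose $x$ constant on each triple, with different values on different triples. Near $x$, the function $f$ is $b$ times the sum of the maxima over the triples, so $y\in\hat\partial f(x)$.

Conversely, suppose $y\in\hat\partial f(x)$. Let $J$ be a maximal set of tied coordinates of $x$, occupying ranks $j+1,\dots,j+|J|$. Slightly raising the coordinates in a subset $J'\subset J$ shows that

$$\sum_{i\in J'}y_i\le w_{j+1}+\dots+w_{j+|J'|}.$$

Equality holds for $J'=J$, since these coordinates can also be lowered together. Taking a singleton gives $w_{j+1}>0$, so $j$ is divisible by three. This holds for every $J$, so each $|J|$ is divisible by three.

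Thus the entries of $y$ in $J$ sum to $b|J|/3$, and any three of them sum to at most $b$. Dividing each $J$ arbitrarily into triples gives the required splitting. □
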